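\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\Op}{\mathcal O}
\newcommand{\OpFr}{\overline{\Op}}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Af}{\mathfrak A}
\newcommand{\Sf}{\mathfrak S}
\newcommand{\Pol}[1]{C[t]_{<#1}}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\ord}{ord}

\title{On the minimal degree of $\pi$ for single-input $\pi$-flat linear time-varying differential-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least degree of a delay polynomial $\pi$, with meromorphic coefficients, for which a single-input linear time-varying differential-delay system is $\pi$-flat. For systems with unit delay and coefficients in $\QQ(t)$, we give an algorithm whose $\pi$ has at most twice the least degree. We then show that the factor two is optimal. Even for coefficients in $\QQ[t]$, no algorithm, whatever its running time, approximates the least degree within a constant factor below two.
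\end{abstract}

\section{Introduction}
Our subject is the class of systems
\begin{equation}\label{sys}
Ax=Bu,\qquad F\triangleq(A,-B)\in\Op^{n\times(n+1)},
\end{equation}
with an $n$-dimensional partial state $x$ and a scalar input $u$. Here $\Op=K[\delta,\partial]$, where:
\begin{itemize}
\item $K$ is the field of real meromorphic functions on the real line,
\item $\delta f(t)=f(t-1)$ is the unit delay,
\item $\partial=\frac{d}{dt}$.
\end{itemize}
Antritter, Cazaurang, L\'evine and Middeke \cite{ACLM} call \eqref{sys} \emph{$\pi$-flat}, for a nonzero $\pi\in K[\delta]$, if its trajectories are in one-to-one correspondence with those of a free variable $y$ through formulas
\[
y=\pi^{-1}P\begin{pmatrix}x\\u\end{pmatrix},\qquad
\begin{pmatrix}x\\u\end{pmatrix}=\pi^{-1}Qy,
\]
where $P$ and $Q$ are matrices over $\Op$. The degree of $\pi$ is the length of the recursion that has to be solved to pass between $y$ and $(x,u)$. It depends on the choice of $y$. We denote its least possible value by $\mu(F)$.

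\begin{ex}\label{ex:intro}
Put $\Delta\triangleq1-\delta$ and consider $\dot x=\Delta^2u$. The output $y=x$ gives $u=\Delta^{-2}\dot y$ and requires $\deg\pi=2$. So does $y=\Delta^{-2}x$. With $y=\Delta^{-1}x$, however, we have $x=\Delta y$ and $u=\Delta^{-1}\dot y$. The two denominators coincide, and $\pi=\Delta$ suffices.
\end{ex}

Inverting a delay polynomial in order to parameterize a system goes back to the $\pi$-freeness of Mounier \cite{Mounier}, for time-invariant systems. Chyzak, Quadrat and Robertz \cite{CQR} developed effective parameterization methods over Ore algebras. Meromorphic coefficients were considered in \cite{MCL} and in \cite{ACLM}, where $\pi$-flatness is characterized by the hyper-regularity of $F$ and a triple $(\pi,P,Q)$ is computed by column-reduction.

The authors of \cite{ACLM} point out that their algorithms need not return a $\pi$ of minimal degree, nor a $\pi$ of degree zero when the system is flat. Their conclusion proposes the minimization of $\pi$ as further work. To our knowledge, neither an algorithm with a guarantee relative to $\mu(F)$ nor an obstruction to one has been given since.

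We determine how far the degree can be optimized for systems with one input. Our contributions are (1) a description of all admissible $\pi$ by divisibility conditions (Proposition~\ref{prop:crit}), (2) an algorithm which, for coefficients in $\QQ(t)$, returns a $\pi$-flat output with $\deg\pi\le2\mu(F)$, and hence a flat output whenever one exists (Theorem~\ref{thm:upper}), and (3) a proof that no algorithm approximates $\mu(F)$ within a constant factor below $2$, even for coefficients in $\QQ[t]$ (Theorem~\ref{thm:lower}). In particular $\mu(F)$ is not computable, although $\pi$-flatness is decidable. Throughout, the minimum defining $\mu(F)$ is taken over meromorphic $\pi$, $P$ and $Q$, as in \cite{ACLM}.

The factor $2$ comes from the effect seen in Example~\ref{ex:intro}. One can minimize the sum of the degrees of the two denominators. One cannot decide whether the two can be made almost equal.

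The lower bound is a reduction from Hilbert's tenth problem \cite{Mat}. Such reductions are classical for algebraic differential equations \cite{DL}. Ours uses three ideas from elsewhere. The first is Laczkovich's observation that $\lambda$ is an integer when $\lambda$ and $2^\lambda$ are rational (see \cite{KMO}). The second is the use of an elliptic curve to exclude solutions at infinity, which underlies an example of Kolchin \cite{Kolchin}. The third is the creation of a rank gap with moment matrices, as in the NP-hardness results of Guruswami, Ren and Tang \cite{GRT}; we need a version for differential operators.

Section~\ref{sec:op} collects facts on operators. Section~\ref{sec:gap} establishes an undecidable rank gap for matrices of differential operators. Section~\ref{sec:sys} states the main results and gives the algorithm. The examples which prove the lower bound are constructed in Section~\ref{sec:ex}.

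\section{Operators}\label{sec:op}

\subsection{Recalls on Ore polynomials}
We write $\Rc=K[\delta]$ and $\OpFr=K(\delta)[\partial]$. Both are left and right principal ideal domains. For $r=\sum_ir_i\delta^i\ne0$, the largest and the smallest $i$ with $r_i\neq0$ are denoted by $\deg r$ and $\ord r$. Both are additive under products. The degrees of the least common left multiple and of the greatest common right divisor of $r$ and $s$ add up to $\deg r+\deg s$.

A matrix $F\in\Op^{n\times(n+1)}$ is \emph{hyper-regular} if $F\bar W=(\mathbf 1_n,\mathbf 0)$ for some $\bar W\in\operatorname{Gl}_{n+1}(\OpFr)$. For $F$ of full row rank, this is the criterion for $\pi$-flatness in \cite[Thm.~1]{ACLM}.

\subsection{Kernels}
Let $C\subset K$ be the field of $1$-periodic functions. It is stable under $\partial$, and $t$ is transcendental over it. We write $\Pol N$ for the polynomials in $t$ over $C$ of degree less than $N$. The derivation extends uniquely to the algebraic closure $\overline C$.

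The ring $\Op$ acts on $K$, and $\Rc$ acts $C$-linearly. Kernels of scalar operators are taken in $K$, and subspaces of $K$ and their dimensions are understood over $C$. We use the Casoratian criterion \cite{Cohn}: $b_1,\dots,b_N\in K$ are independent over $C$ if, and only if, $\det(\delta^{i-1}b_j)_{1\le i,j\le N}\ne0$. If they form a basis of $Z$, we define $\cas_Z\in\Rc$ by
\[
\cas_Zv=\det\bigl(\delta^ib_1,\dots,\delta^ib_N,\delta^iv\bigr)_{0\le i\le N}.
\]

\begin{lem}\label{lem:ker}
Let $Z\subset K$ have the basis $b_1,\dots,b_N$.
\begin{itemize}
\item[(i)] Exactly one element of $\Rc$ of degree less than $N$ takes prescribed values at $b_1,\dots,b_N$. Its coefficients are given by Cramer's rule.
\item[(ii)] Every nonzero $r\in\Rc$ satisfies $\dim\ker r\le\deg r-\ord r$. The operator $\cas_Z$ has degree $N$, order $0$ and kernel $Z$.
\item[(iii)] An element of $\Op$ vanishes on $Z$ if, and only if, it lies in $\Op\cas_Z$.
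\end{itemize}
\end{lem}

\begin{proof}
Parts (i) and (ii) follow from the Casoratian criterion and the bijectivity of $\delta$. For (iii), let $\sum_{i\le e}\partial^ir_i$ vanish on $Z$, with $r_i\in\Rc$. After right division by $\cas_Z$ we may assume $\deg r_i<N$ for all $i$. Fix $v\in Z$. Then
\[
\sum_{i\le e}\partial^i\bigl(c\cdot r_iv\bigr)=0\qquad\text{for all }c\in C.
\]
This is a linear differential equation for $c$ with leading coefficient $r_ev$. As $C$ has infinite dimension over $\RR$, we get $r_ev=0$. Hence $r_e=0$ by (i), and by induction all $r_i$ vanish. The converse is clear.
\end{proof}

\section{Matrices \&\ Rank Gaps}\label{sec:gap}
Let $\Phi\in\ZZ[\lambda_1,\dots,\lambda_l]$ be nonconstant and even in each variable. We call $\Phi$ \emph{solvable} if it has a zero in $\ZZ^l$, or equivalently in $\NN^l$. Solvability is undecidable: substitute sums of four squares in Hilbert's tenth problem over $\NN$ \cite{Mat}. The aim of this section is the following statement.

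\begin{prop}\label{prop:gap}
From $\Phi$ and an integer $r\ge1$ one can compute integers $\sigma,\sigma'\ge1$ and a finite set $\Tc\subset\QQ[\partial]^{\sigma'\times\sigma}$ with these properties.
\begin{itemize}
\item[(i)] If $\Phi$ is solvable, there is a nonzero $X\in C^\sigma$ such that the vectors $T(cX)$, for $T\in\Tc$ and $c\in C$, span a $C$-space of dimension at most $2$.
\item[(ii)] If $\Phi$ is not solvable, then for every nonzero $X\in C^\sigma$ the vectors $TX$, for $T\in\Tc$, span a $C$-space of dimension greater than $r$.
\end{itemize}
\end{prop}

The proof needs two lemmas. They translate $\Phi$ into differential equations, first on an affine variety and then on a projective one.

\subsection{Periodic solutions}
Let $\Af$ be the commutative $\QQ$-algebra generated by
\[
\omega,\ z^{\pm1},\ (z-1)^{-1},\ (z-2)^{-1},\ \alpha,\ \beta
\quad\text{and}\quad
\lambda_j,\ \vartheta_j,\ w_j,\ \alpha_j,\ \beta_j,\ e_j^{\pm1},\ f_j^{\pm1}
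\]
for $1\le j\le l$, subject to $\Phi(\lambda)=0$. Define a derivation $V$ of $\Af$ by $V\omega=V\lambda_j=V\vartheta_j=0$ and
\begin{equation}\label{eq:V}
\begin{gathered}
Vz=\omega z,\qquad V\alpha=\frac1{z-1},\qquad V\beta=\frac z{z-2},\\
Vw_j=\frac{\lambda_j\omega z}{z-2}\,w_j,\qquad
V\alpha_j=\frac{z(w_j-1)}{z-1},\qquad V\beta_j=w_j-\vartheta_j,\\
Ve_j=\lambda_j\omega e_j,\qquad Vf_j=\vartheta_j\omega f_j.
\end{gathered}
\end{equation}
A \emph{solution} of \eqref{eq:V} in a differential field $L$ is a homomorphism $\Af\to L$ which carries $V$ to $\partial$.

We use a second list of generators $\xi_1,\dots,\xi_k$ of $\Af$. It consists of $z$ and $z^{-1}$, the products of $(z-1)^{-1}$, $\alpha$, $e_j^{-1}$ and $f_j^{-1}$ with $z^{-1}$, and the products of the remaining generators with $z$.

\begin{lem}\label{lem:affine}
If $\Phi$ is solvable, then \eqref{eq:V} has a solution in $C(\mathrm i)$ in which every positive power of every $\xi_j$ is analytic on $\RR$ and has mean zero. If \eqref{eq:V} has a solution in $\overline C$, then $\Phi$ is solvable.
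\end{lem}

\begin{proof}
Let $\lambda\in\NN^l$ be a zero of $\Phi$. Choose a complex number $\omega\ne0$ with $\exp\omega=1$, and put
\[
z=\tfrac32\exp(\omega t),\quad \vartheta_j=2^{\lambda_j},\quad
w_j=(2-z)^{\lambda_j},\quad e_j=z^{\lambda_j},\quad f_j=z^{\vartheta_j}.
\]
On $|z|=\frac32$, the expression for $V\alpha$ is a convergent power series in $z^{-1}$. Those for $V\beta$, $V\alpha_j$ and $V\beta_j$ are convergent power series in $z$. None has a constant term, so termwise integration gives periodic $\alpha,\beta,\alpha_j,\beta_j$. Each $\xi_j$ is then a power series without constant term in $z$ or in $z^{-1}$. So are its powers, which proves the first claim.

Conversely, a solution in $\overline C$ lies in a simple algebraic extension $C(\theta)$. Finitely many elements of $C$ occur in the monic minimal polynomial of $\theta$ and in the expressions of the generators as polynomials in $\theta$. On a thin strip $0<\operatorname{Im}t<t_0$ they are all holomorphic, and the discriminant has no zero. The roots of the minimal polynomial are holomorphic on this strip and are permuted by $t\mapsto t+1$. Choose one root and restrict to a horizontal line. This gives a smooth complex-valued periodic solution of \eqref{eq:V}, in which the units of $\Af$ vanish nowhere.

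In this solution $\omega$, $\lambda_j$ and $\vartheta_j$ are constants, and every right-hand side of \eqref{eq:V} has mean zero. The equation for $\alpha$ shows that $z$ is not constant. Thus $\omega\ne0$, and $z$ runs uniformly around a circle centered at $0$. The mean of $1/(z-1)$ is $-1$ if $|z|<1$, and that of $z/(z-2)$ is $1$ if $|z|>2$. Hence $1<|z|<2$.

It follows that $w_j=c_j(2-z)^{\lambda_j}$, with a constant $c_j$ and the principal branch, which is holomorphic for $|z|<2$. By Cauchy's formula, the equations for $\alpha_j$ and $\beta_j$ give $c_j=1$ and $\vartheta_j=2^{\lambda_j}$. Finally, $z$, $e_j$ and $f_j$ are nonzero and have a common period, so $\lambda_j$ and $\vartheta_j$ are rational. Therefore $\lambda_j\in\ZZ$.
\end{proof}

\subsection{Excluding solutions at infinity}

\begin{defn}\label{def:proj}
A \emph{projective system} is a commutative graded algebra $\Sf=\bigoplus_{i\ge0}\Sf_i$, generated over $\Sf_0=\QQ$ by finitely many elements of $\Sf_1$, with an integer $d\ge1$ and finitely many pairs $(\varepsilon,V)$. In each pair, $\varepsilon\in\Sf_d$ and $V$ is a derivation with $V\Sf_i\subset\Sf_{i+d}$.

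A \emph{solution} in a differential field $L$ is a homomorphism $\varphi\colon\Sf\to L$, nonzero on $\Sf_1$, such that for each pair there is $c\in L$ with
\begin{equation}\label{eq:proj}
\varphi(\varepsilon)\,\partial\varphi(f)-\varphi(Vf)=c\,\varphi(f)
\qquad\text{for all }f\in\Sf_1.
\end{equation}
\end{defn}
By the product rule, \eqref{eq:proj} then holds on $\Sf_i$ with $ic$ in place of $c$.

\begin{lem}\label{lem:proj}
From $\Phi$ one can compute a projective system which has a solution in $C(\mathrm i)$ if $\Phi$ is solvable, and no solution in $\overline C$ otherwise.
\end{lem}

\begin{proof}
Choose $d\ge1$ such that every $V\xi_j$ is a polynomial of degree at most $d+1$ in $\xi_1,\dots,\xi_k$. Homogenize the ideal of relations among the $\xi_j$ with a new variable $\xi_0$, and let $\mathfrak B$ be the resulting graded algebra. Homogenizing each $V\xi_j$ to degree $d+1$ and setting $V\xi_0=0$ defines a derivation of $\mathfrak B$ of degree $d$.

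Let $\mathfrak E=\QQ[\eta_0,\eta_1,\eta_2]/(\eta_0^3+\eta_1^3+\eta_2^3)$ and $g(\eta)=(\eta_0^2,\eta_1^2,\eta_2^2)$. For $\nu=0,1,2$, define a derivation $U_\nu$ of $\mathfrak E$ by the cross product $U_\nu\eta=g(\eta)\times\mathbf e_\nu$, where $\mathbf e_\nu$ is the corresponding unit vector. Since $\eta\cdot g(\eta)=0$, we have
\begin{equation}\label{eq:cross}
\eta\times U_\nu\eta=\eta_\nu\,g(\eta).
\end{equation}
Thus the $U_\nu/\eta_\nu$ glue to a regular vector field on the cubic curve.

Take $k$ copies $\eta^{(1)},\dots,\eta^{(k)}$ of $\eta$ and form the Segre product $\Sf_i=\mathfrak B_i\otimes\mathfrak E_i^{\otimes k}$. Presentations of $\mathfrak B$ and $\Sf$ are computable by elimination. For each $\nu\in\{0,1,2\}^k$, put $m_\nu=\prod_j\eta^{(j)}_{\nu_j}$ and
\[
\varepsilon_\nu=m_\nu^d\,\xi_0^d,\qquad
V_\nu=m_\nu^d\Bigl(V+\sum_{j=1}^k\xi_j^d\,U^{(j)}_{\nu_j}\big/\eta^{(j)}_{\nu_j}\Bigr).
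\]
The denominators cancel, and $V_\nu$ has degree $d$ in each group of variables. So these pairs make $\Sf$ a projective system.

A homomorphism $\varphi$ which is nonzero on $\Sf_1$ is the evaluation at a tuple of nonzero vectors $\xi,\eta^{(1)},\dots,\eta^{(k)}$. The left side of \eqref{eq:proj} obeys the product rule. Hence \eqref{eq:proj} holds for the tensor product of these vectors exactly when the analogous proportionality holds for each factor. If $m_\nu\ne0$, then by \eqref{eq:cross} this means
\begin{equation}\label{eq:factors}
\xi_0^d\,\dot\xi-V\xi\in L\xi,\qquad
\xi_0^d\;\eta^{(j)}\times\dot\eta^{(j)}=\xi_j^d\,g(\eta^{(j)})\quad(1\le j\le k).
\end{equation}

Consider a solution in $\overline C$. Some $m_\nu$ is nonzero, so \eqref{eq:factors} holds. If $\xi_0=0$, the second condition gives $\xi=0$, which is excluded. We may therefore normalize $\xi_0=1$. The first condition then gives $\dot\xi=V\xi$, and $\Phi$ is solvable by Lemma~\ref{lem:affine}.

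If $\Phi$ is solvable, take $\xi_0=1$ and the solution from Lemma~\ref{lem:affine}. The complex cubic is compact, so its vector field has an integral curve $\chi$ defined on all of $\mathbb C$. Let $\chi(0)$ have three nonzero coordinates, and put $\eta^{(j)}(t)=\chi(\int_0^t\xi_j^d)$. This is periodic because $\xi_j^d$ has mean zero. Its coordinate ratios are thus nonzero elements of $C(\mathrm i)$, and \eqref{eq:factors} holds.
\end{proof}

\subsection{The rank gap}
We recall three facts. Let $\mathsf h$ be the Hilbert function of a polynomial ring over a field modulo a homogeneous ideal, and suppose that $\mathsf h(i)\le i$, with $i\geq1$. Then $\mathsf h(i+1)\le\mathsf h(i)$ (Macaulay). If equality holds and the ideal is generated in degrees at most $i$, then $\mathsf h$ is constant from $i$ on (Gotzmann). See \cite[Sects.~4.2, 4.3]{BH} for both. Finally, if a derivation of a commutative Noetherian $\QQ$-algebra preserves an ideal, it preserves the minimal primes of that ideal \cite{Seid}.

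\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Take $\Sf$ from Lemma~\ref{lem:proj}. Increase $r$ so that the relations of $\Sf$ are generated in degrees at most $r$, and put $D=r+rd$. Let $\Sf_i^\vee=\operatorname{Hom}_\QQ(\Sf_i,C)$. For $\ell$ in a basis of $\Sf_1$, and for each pair $(\varepsilon,V)$, define operators which lower the degree by $1$ and by $d$ respectively:
\[
(\ell\cdot Y)(f)=Y(\ell f),\qquad
(\nabla Y)(f)=\partial\bigl(Y(\varepsilon f)\bigr)-Y(Vf).
\]
Let $\Tc$ consist of all compositions of these operators leading from $\Sf_D^\vee$ to $\Sf_r^\vee$. In rational bases they are matrices over $\QQ[\partial]$, with $\sigma=\dim\Sf_D$ and $\sigma'=\dim\Sf_r$.

(i) Let $\varphi$ be a solution in $C(\mathrm i)$ and $\varphi_j$ its restriction to $\Sf_j$. By \eqref{eq:proj}, each of our operators maps a multiple of $\varphi_j$ to a multiple of $\varphi_{j-1}$ or $\varphi_{j-d}$. Let $X$ be the real or the imaginary part of $\varphi_D$, chosen to be nonzero. Then every $T(cX)$ lies in the $C$-span of the real and imaginary parts of $\varphi_r$.

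(ii) Suppose that $X\neq0$ and that the $TX$ span a space of dimension at most $r$. We construct a solution in $\overline C$. For $i\le D$, let $W_i\subset\Sf_i^\vee$ be the $C$-span of the images of $X$ under all compositions ending in degree $i$. In particular $W_D=CX$. Since
\[
\nabla(cY)=c\,\nabla Y+\dot c\,(\varepsilon\cdot Y),
\]
the family $(W_i)$ is stable under all our operators. Let $J_i\subset C\otimes\Sf_i$ be the annihilator of $W_i$, and put $J_i=C\otimes\Sf_i$ for $i>D$. Then $J=\bigoplus_iJ_i$ is an ideal, whose quotient has the Hilbert function $\mathsf h(i)=\dim W_i$ for $i\le D$. By Macaulay's theorem,
\[
r\ge\mathsf h(r)\ge\mathsf h(r+1)\ge\dots\ge\mathsf h(D)=1.
\]
So $\mathsf h$ is constant on some interval $[i,i+d]\subset[r,D]$.

Let $J'\subset J$ be the ideal generated by $J_i$. The Hilbert function of its quotient equals $\mathsf h$ at $i$, is at least $\mathsf h$, and does not increase from $i$ on. Hence $J'$ and $J$ agree in the degrees $i,\dots,i+d$. By Gotzmann's theorem, $J'$ defines a finite nonempty projective set over $\overline C$.

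For a pair $(\varepsilon,V)$, consider the derivation
\[
\mathcal D(c\otimes f)=\dot c\otimes\varepsilon f+c\otimes Vf
\]
of $C\otimes\Sf$. For $f\in J_i$ and $Y\in W_{i+d}$, with functionals extended $C$-linearly, we have
\[
Y(\mathcal Df)=\partial\bigl(Y(\varepsilon f)\bigr)-(\nabla Y)(f)=0.
\]
Thus $\mathcal DJ_i\subset J_{i+d}=J'_{i+d}$, and $\mathcal D$ preserves $J'$.

Extend scalars to $\overline C$ and let $\varphi$ be one of the points defined by $J'$. Its homogeneous ideal is a minimal prime of $J'$, and so is preserved by every $\mathcal D$. Choose $f_0\in\Sf_1$ not vanishing at $\varphi$, and normalize $\varphi(f_0)=1$. For $f\in\Sf_1$, apply $\mathcal D$ to $f-\varphi(f)f_0$ and evaluate at $\varphi$. The result is
\[
\varphi(Vf)-\varphi(\varepsilon)\,\partial\varphi(f)-\varphi(f)\varphi(Vf_0)=0,
\]
which is \eqref{eq:proj}. By Lemma~\ref{lem:proj}, $\Phi$ is solvable.
\end{proof}

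\section{Systems}\label{sec:sys}

\subsection{Admissible polynomials}
From now on $F$ is hyper-regular.

\begin{defn}\label{def:adm}
A nonzero $\pi\in\Rc$ is \emph{admissible} if there are a row $P$ and a column $Q$ over $\Op$ with
\begin{equation}\label{eq:def}
F\pi^{-1}Q=0,\qquad \pi^{-1}P\,\pi^{-1}Q=1.
\end{equation}
The least degree of an admissible polynomial is $\mu(F)$. The output defined by $P$ is \emph{$\pi$-$0$-flat} if the entry of $P$ acting on $u$ is zero.
\end{defn}

The right kernel of $F$ in $\OpFr^{n+1}$ is generated by the last column of $\bar W$. Clearing denominators on the right, we get a generator $q\in\Op^{n+1}$. Any such generator has a left inverse over $\OpFr$. Hence there is a nonzero $h\in\Rc$ with
\begin{equation}\label{eq:h}
\Rc\cap\Op^{1\times(n+1)}q=\Rc h.
\end{equation}

\begin{prop}\label{prop:crit}
A polynomial $\pi$ is admissible if, and only if, there are nonzero $a,s,\pi_1\in\Rc$ such that
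\begin{equation}\label{eq:crit}
\pi=\pi_1a,\qquad \pi_1s\in\Rc h,\qquad \pi q\in\Op^{n+1}s.
\end{equation}
\end{prop}

\begin{proof}
Given \eqref{eq:crit}, choose $P$ with $Pq=\pi_1s$ and put $Q=\pi qs^{-1}a$. Then \eqref{eq:def} holds.

Conversely, \eqref{eq:def} gives $\pi^{-1}Q=qb$, where $b\in\OpFr$ is left invertible. So $b$ is a nonzero element of $K(\delta)$. Write $b=s^{-1}a$ with $a\Rc+s\Rc=\Rc$. Both $(\pi qs^{-1})a=Q$ and $(\pi qs^{-1})s$ have entries in $\Op$, hence so does $\pi qs^{-1}$. Next,
\[
\pi a^{-1}s=Pq\in\Op\cap K(\delta)=\Rc,
\]
so this element lies in $\Rc h$. Coprimality, used in the same way, shows that $\pi_1\triangleq\pi a^{-1}$ lies in $\Rc$.
\end{proof}

\begin{rem}
In \cite{ACLM}, the first condition in \eqref{eq:def} is stated on a signal space on which $\OpFr$ acts: the image of $\pi^{-1}Q$ must be the kernel of $F$. This implies $F\pi^{-1}Q=0$, since no nonzero operator annihilates all smooth functions of small support. Conversely, the above proof shows that $\pi^{-1}Q$ is the last column of $\bar W$ times a unit, so it parameterizes that kernel. Thus $\pi$ is admissible exactly when the system is $\pi$-flat.
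\end{rem}

\subsection{The minimal degree}
We can now state the main results.

\begin{thm}\label{thm:upper}
There is an algorithm which, given a hyper-regular matrix $F\in\QQ(t)[\delta,\partial]^{n\times(n+1)}$, computes $\pi$, $P$ and $Q$ with coefficients in $\QQ(t)$ such that \eqref{eq:def} holds and $\deg\pi\le2\mu(F)$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $1\le\gamma<2$. There is no algorithm which, given a hyper-regular matrix $F\in\QQ[t][\delta,\partial]^{n\times(n+1)}$ with $n$ arbitrary, returns an integer between $\mu(F)$ and $\gamma\,\mu(F)$. The same holds for $\pi$-$0$-flat systems when the minimum is taken over $\pi$-$0$-flat outputs only.
\end{thm}

Theorem~\ref{thm:lower} is proved in Section~\ref{sec:ex}. For Theorem~\ref{thm:upper} we minimize a function on a lattice of subspaces. It is modeled on the formula for the non-commutative rank \cite{FR}, and the stability of its smallest minimizer is the usual Harder--Narasimhan argument.

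Put $K_0=\QQ(t)$, $\Rc_0=K_0[\delta]$ and $\Op_0=K_0[\delta,\partial]$. Column-reduction \cite{ACLM} yields $q$ over $\Op_0$. Gr\"obner elimination \cite{CS} yields a generator $h$ of $\Rc_0\cap\Op_0^{1\times(n+1)}q$. It satisfies \eqref{eq:h}, because $\Op=K\otimes_{K_0}\Op_0$ and extension of scalars preserves intersections. Let $\pi_*\in\Rc_0$ be a left common denominator of $qh^{-1}$, and put
\[
\mathcal A=\Rc_0/\Rc_0\pi_*,\qquad \mathcal H=\Rc_0/\Rc_0h.
\]
These are finite-dimensional over $K_0$. Right multiplication by the entries of $q$ defines $\Rc_0$-linear maps
\[
\theta_i\colon\mathcal A\to\Op_0/\Op_0h=K_0[\partial]\otimes_{K_0}\mathcal H.
\]
For a differential field $L\supset K_0$, extend them $L$-linearly. Call a pair $N=(U,Y)$ of $L$-subspaces of $L\otimes\mathcal A$ and $L\otimes\mathcal H$ \emph{closed} if $\theta_iU\subset L[\partial]\otimes_LY$ for all $i$. Its \emph{cost} is $w(N)=\operatorname{codim}U+\dim Y$.

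\begin{lem}\label{lem:pair}
One can compute a closed pair of $\Rc_0$-submodules of $\mathcal A$ and $\mathcal H$ whose cost is minimal among all closed pairs over $K$.
\end{lem}

\begin{proof}
Let $L\supset K$ be differentially closed. Componentwise sums and intersections of closed pairs are closed, and
\[
w(N+N')+w(N\cap N')=w(N)+w(N').
\]
So the closed pairs of minimal cost over $L$ are stable under intersection. Let $N_0$ be the smallest one.

Write $\theta_iv=\sum_j\partial^j\otimes b_{ij}(v)$. A pair is closed when all $b_{ij}(v)$ lie in $Y$, for $v$ in a basis of $U$. The coordinates of $b_{ij}(v)$ are differential polynomials over $K_0$ in those of $v$. Hence the reduced echelon bases of $N_0$ are first-order definable over $K_0$. In a differentially closed field of characteristic zero, an element definable over a differential subfield belongs to that subfield, and quantifier elimination is effective \cite{Marker}. So $N_0$ is defined over $K_0$. We find it by enumerating the pairs over $K_0$ and testing the formula which defines it.

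It remains to show that $N_0$, viewed over $K_0$, is stable under $\delta$. The operator $\delta$ is semilinear with respect to an automorphism of $K_0$, and it commutes with $\partial$ and with the $\theta_i$. So the image $\delta N_0$ and the preimage $\delta^{-1}N_0$ are closed. In each component, $\delta$ induces a semilinear bijection
\[
N_0/(N_0\cap\delta^{-1}N_0)\longrightarrow(N_0+\delta N_0)/N_0.
\]
Therefore $w(N_0\cap\delta^{-1}N_0)+w(N_0+\delta N_0)=2w(N_0)$, and both pairs have minimal cost. By the choice of $N_0$ we get $N_0\subset\delta^{-1}N_0$.
\end{proof}

\begin{alg}[A $\pi$-flat output within a factor two]\label{alg}~
\begin{description}
\item[Input:] A hyper-regular matrix $F\in\Op_0^{n\times(n+1)}$.
\item[Output:] A triple $(\pi,P,Q)$ satisfying \eqref{eq:def}, with $\deg\pi\le2\mu(F)$.
\item[Procedure:]~
\begin{enumerate}
\item Compute $q$, $h$ and $\pi_*$.
\item Compute the pair of Lemma~\ref{lem:pair}, and write it as
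\[(\Rc_0\pi'/\Rc_0\pi_*,\ \Rc_0s/\Rc_0h).\]
\item Let $\pi$ be the least common left multiple of $\pi'$ and $hs^{-1}\in\Rc_0$.
\item Find $P$ with $Pq=\pi s$, put $Q=\pi qs^{-1}$, and return $(\pi,P,Q)$.
\end{enumerate}
\end{description}
\end{alg}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The pair in step~2 is closed, which means that $\pi'q\in\Op_0^{n+1}s$. Thus \eqref{eq:crit} holds with $a=1$, and $\deg\pi\le\deg\pi'+\deg h-\deg s$. The right side is the minimal cost.

It remains to find a closed pair over $K$ of cost at most $2\mu(F)$. Let $(\tilde\pi,\tilde a,\tilde s,\tilde\pi_1)$ satisfy \eqref{eq:crit}, with $\deg\tilde\pi=\mu(F)$. Let $s_0$ be the greatest common right divisor of $\tilde s$ and $h$. As $\tilde\pi_1\tilde s$ is a common left multiple of $\tilde s$ and $h$, we have $\deg h-\deg s_0\le\deg\tilde\pi_1\le\mu(F)$. Since $\tilde\pi q\in\Op^{n+1}s_0$, the pair
\[
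\bigl((\Rc\tilde\pi+\Rc\pi_*)/\Rc\pi_*,\ \Rc s_0/\Rc h\bigr)
\]
is closed, and its cost is at most $2\mu(F)$.
\end{proof}

\begin{rem}
Algorithm~\ref{alg} returns a $\pi$ of degree zero exactly when the system is flat. We make no claim about its running time.
\end{rem}

\section{Examples}\label{sec:ex}
We now construct systems for which the two denominators can be made almost equal if $\Phi$ is solvable, while no such saving is possible otherwise.

\subsection{Construction}
Fix an integer $\rho\ge2$. Take $\sigma$, $\sigma'$ and $\Tc$ from Proposition~\ref{prop:gap} with $r=2\rho$, and put $\kappa=\rho\sigma$. Appendix~\ref{app} gives a polynomial $\Gamma\in\ZZ[t]$, of degree at least $\kappa$, with the following property:
\begin{itemize}
\item[$(*)$] no nonzero element of $\Rc$ of degree less than $\kappa$, with coefficients in $\Pol{3\kappa^2}$, annihilates $\Gamma$.
\end{itemize}
The operator $\Lambda\triangleq\Gamma(t-1)-\Gamma(t)\delta$ has degree one and annihilates $\Gamma$.

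For $0\le j<2\sigma$, choose $G_j\in\QQ[t]$ with $\Delta^\kappa G_j=t^j\Gamma$. The $G_j$ have distinct degrees, all at least $2\kappa$. Let $H\subset K$ be the space of dimension $2\kappa+2\sigma$ formed by the functions
\[
v=\sum_{i<2\kappa}v_it^i+\sum_{j<\sigma}\bigl(X_jG_j+Y_jG_{\sigma+j}\bigr),
\qquad v_i\in C,\quad X,Y\in C^\sigma,
\]
with indices starting at $0$. Put $h=\cas_H\in\Rc_0$. For $w\in C^{\sigma'}$, write $\iota(w)=\sum_{i<\sigma'}w_it^{i\sigma}$.

By Lemma~\ref{lem:ker}(i), each coordinate $v_i$, $X_j$, $Y_j$ is obtained by applying an element of $\Rc_0$ to $v$. So we can compute a list $q_1,\dots,q_{n-1}\in\Op_0$ consisting of:
\begin{itemize}
\item[(a)] the operators $t^jh$, for $0\le j<2\kappa$;
\item[(b)] operators acting on $H$ by $v\mapsto\dot v_i\,\Lambda(t^j)$, for $0\le i,j<\kappa$;
\item[(c)] operators acting on $H$ by $v\mapsto\dot v_i\,t^j$, for $\kappa\le i<2\kappa$ and $0\le j<2\kappa$;
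\item[(d)] operators acting on $H$ by $v\mapsto t^j\,\iota\bigl(T(X+\dot Y)\bigr)$, for $T\in\Tc$ and $0\le j<\sigma$.
\end{itemize}
Choose $M$ such that all of them map $H$ into $\Pol M=\ker\Delta^M$. By Lemma~\ref{lem:ker}(iii), right division gives $\Delta^Mq_i=E_ih$ with $E_i\in\Op_0$. Let $e$ exceed the $\partial$-degrees of all $E_i$. Our system is
\begin{equation}\label{eq:hard}
\partial^ex_0=u,\qquad \Delta^Mx_i=E_ix_0\quad(1\le i<n).
\end{equation}
It is a chain of integrators followed by causal difference filters. Multiplying each equation by a polynomial in $t$, we obtain a matrix $F$ over $\QQ[t][\delta,\partial]$.

The columns of $F$ belonging to $u,x_1,\dots,x_{n-1}$ form a diagonal matrix which is invertible over $K(\delta)$. So $F$ is hyper-regular, and its right kernel is generated by
\[
q=(h,q_1,\dots,q_{n-1},\partial^eh)^{\mathsf T}.
\]
This column annihilates the functions $t^i$ for $i<2\kappa$. It also annihilates $G_{\sigma+j}$ and $c\,G_{\sigma+j}-\dot c\,G_j$ for $j<\sigma$ and $c\in C$. Together these functions span $H$. Hence every element of $\Rc\cap\Op^{1\times(n+1)}q$ vanishes on $H$, and $h$ satisfies \eqref{eq:h}.

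\subsection{Computation of the degree gap}

\begin{prop}\label{prop:degrees}
For system \eqref{eq:hard}:
\begin{itemize}
\item[(i)] if $\Phi$ is solvable, then $\mu(F)\le\kappa+5\sigma$;
\item[(ii)] if $\Phi$ is not solvable, then $\mu(F)\ge2\kappa-1$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Take $X$ from Proposition~\ref{prop:gap}(i), and put
\[
p=\sum_{j<\sigma}X_jt^j,\qquad v=\sum_{j<\sigma}X_jG_j,\qquad
s=\Lambda\,p^{-1}\Delta^\kappa.
\]
Since $\Delta^\kappa v=p\Gamma$, the operator $s$ annihilates $Z=\Pol\kappa\oplus Cv$. Its degree is $\kappa+1=\dim Z$, so it equals $\cas_Z$ up to a left factor in $K$.

Let $W'$ be the span of the images of $Z$ under the operators (d). By the choice of $X$, we have $\dim W'\le2\sigma$. Put
\[
W=s(H)+\Lambda(\Pol\kappa)+W'.
\]
The space $s(H)$ has dimension $\kappa+2\sigma-1$. It contains
\[
s(\Pol{2\kappa})=\Lambda\bigl(p^{-1}\Pol\kappa\bigr)\supset\Lambda(\Pol{\kappa-\sigma}).
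\]
So the second summand of $W$ adds at most $\sigma$ dimensions, and $\dim W\le\kappa+5\sigma$.

Let $\pi=\cas_W$. Then $\pi s$ vanishes on $H$. Every entry of $q$ maps $Z$ into $W$, so $\pi q$ vanishes on $Z$. By Lemma~\ref{lem:ker}(iii), condition \eqref{eq:crit} holds with $a=1$.

\medskip
(ii) Suppose that \eqref{eq:crit} holds with $\deg\pi\le2\kappa-2$, and put $Z=H\cap\ker s$. Then $\pi_1$ vanishes on $s(H)$, and $\pi$ vanishes on every $q_i(Z)$. We reach a contradiction in four steps.

\emph{Step 1: $Z\subset\Pol\kappa$.} Let $v\in Z$. Replacing $v$ by $cv$, with $c\in C$, replaces $X+\dot Y$ by $c(X+\dot Y)+\dot cY$. If $(X,Y)\ne0$, we may thus assume that $X+\dot Y\ne0$. By Proposition~\ref{prop:gap}(ii), the images of $v$ under the operators (d) then span a space of dimension greater than $2\rho\sigma=2\kappa$. This space cannot lie in $\ker\pi$, so $X=Y=0$.

If $v_i\ne0$ for some $i\ge\kappa$, we may similarly assume that $\dot v_i\ne0$. The operators (c) then give $\Pol{2\kappa}\subset\ker\pi$, which is again impossible.

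\emph{Step 2: $\pi$ vanishes on $\Lambda(\Pol\kappa)$.} If $Z=0$, then $\deg\pi_1\ge\dim H>2\kappa$. So $Z\ne0$, and by Step~1 some $v\in Z$ has $\dot v_i\ne0$ with $i<\kappa$. Now apply the operators (b).

\emph{Step 3: we may assume that $s(\Pol{2\kappa})\subset\Pol{2\kappa^2}$.} Write $\pi=\sum_ic_i\delta^i$, with $c_i\in K$. By (a),
\[
\pi t^jh=\sum_i(t-i)^jc_i\,\delta^ih\in\Rc\cap\Op s=\Rc s
\qquad(0\le j\le\deg\pi).
\]
The Vandermonde matrix $\bigl((t-i)^j\bigr)$ is invertible over $K$. Hence $\delta^ih=s's$ for some $i$ and some $s'\in\Rc$. Now
\[
\dim s(H)+\dim Z=\deg h=(\deg s'-\ord s')+(\deg s-\ord s).
\]
As $s(H)\subset\ker s'$ and $Z\subset\ker s$, Lemma~\ref{lem:ker}(ii) forces $\dim Z=\deg s-\ord s$. Thus $s=f\,\delta^{\ord s}\cas_Z$ for a nonzero $f\in K$. Replacing $(\pi_1,a,s)$ by $(\pi_1f,f^{-1}a,f^{-1}s)$, we may take $f=1$. By Step~1, the determinant $\cas_Zv$ has degree in $t$ less than $\kappa^2+2\kappa\le2\kappa^2$ for $v\in\Pol{2\kappa}$.

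\emph{Step 4: counting dimensions.} Put $b=a\Lambda$ and $m=\deg b=\deg a+1$. We claim that
\[
\{p\in\Pol\kappa:\ bp\in s(\Pol{2\kappa})\}
\]
has dimension at most $m$. Otherwise it contains independent elements $p_0,\dots,p_m$, so that $m<\kappa$. By Lemma~\ref{lem:ker}(i), $b$ is determined by the values $bp_j$, which lie in $\Pol{2\kappa^2}$. Multiply $b$ on the left by the Casoratian of the $p_j$. By Cramer's rule, the resulting nonzero operator has coefficients in $\Pol{3\kappa^2}$. It annihilates $\Gamma$, because $\Lambda$ does. This contradicts $(*)$ and proves the claim.

The operator $\pi_1$ vanishes on $s(\Pol{2\kappa})$, whose dimension is at least $\kappa$ by Step~1. By Step~2 it also vanishes on $b(\Pol\kappa)$. By the claim, the sum of these two spaces has dimension at least $2\kappa-m$. Therefore
\[
\deg\pi=\deg\pi_1+\deg a\ge(2\kappa-m)+(m-1)=2\kappa-1,
\]
contrary to our assumption.
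\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\rho\geq2$ with $\gamma(\rho+5)<2\rho-1$. Then
\[
\gamma(\kappa+5\sigma)<(2\rho-1)\sigma\le2\kappa-1.
\]
System \eqref{eq:hard} and the number $\kappa$ are computable from $\Phi$. By Proposition~\ref{prop:degrees}, an integer between $\mu(F)$ and $\gamma\mu(F)$ is less than $2\kappa-1$ exactly when $\Phi$ is solvable. An algorithm returning such an integer would therefore decide Hilbert's tenth problem.

In \eqref{eq:hard} we have $u=\partial^ex_0$. Substituting this in an output removes $u$ from $P$ without changing $\pi$ or $Pq$. So the minimum over $\pi$-$0$-flat outputs is also $\mu(F)$.
\end{proof}

\section{Conclusion}
For single-input systems with unit delay and coefficients in $\QQ(t)$, the algorithm of \cite{ACLM} can be improved to return a polynomial $\pi$ of at most twice the minimal degree. No algorithm achieves a smaller constant factor.

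The lower bound uses the general form $Ax=Bu$ and the freedom to choose outputs with meromorphic coefficients. We have not settled whether the same threshold holds for retarded state-space equations, or when the minimum is taken only over outputs with coefficients in $\QQ(t)$. Our results concern $\deg\pi$; they do not address the minimization of $\ord\pi$, which counts predictions. It would also be useful to know whether the factor two can be reached in polynomial time.

\appendix
\section{Construction of the Polynomial $\Gamma$}\label{app}
For $\kappa\ge2$, put
\[
\Gamma(t)=\prod_{\substack{0<l<(3\kappa^2+1)\kappa\\ \kappa\,\nmid\,l}}(t-l).
\]
Its degree is $(3\kappa^2+1)(\kappa-1)\ge\kappa$. Suppose that
\[
\sum_{l=0}^{\kappa-1}b_l(t)\,\Gamma(t-l)=0,\qquad b_l\in\Pol{3\kappa^2}.
\]
Since $t$ is transcendental over $C$, this is an identity of formal polynomials over $C$. Fix $0\le j<\kappa$ and substitute $i\kappa+j$ for the indeterminate, where $1\le i\le3\kappa^2$. The factor $\Gamma(i\kappa+j-l)$ vanishes for $l\ne j$ and is nonzero for $l=j$. So $b_j$ has $3\kappa^2$ distinct roots, and $b_j=0$. This proves $(*)$.

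\end{document}
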